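\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Distribution-Free Detection of Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a fraction $\eps$ of shifted observations in a sample of size $n$ from an unknown distribution that is symmetric about zero. Arias-Castro and Wang showed that a distribution-free test achieves the detection boundary when this distribution is generalized Gaussian, leaving one regime open. We settle that regime, and then treat all symmetric unimodal distributions, with no condition on tails or smoothness. If $H$ is the Hellinger distance between the null and the alternative, the likelihood ratio test is asymptotically powerful exactly when $nH^2\to\infty$. We construct a single distribution-free test that is asymptotically powerful whenever $nH^2\gg\log n+\eps n^{1/6}$, and we prove that this order cannot be improved. For $\eps=n^{-\beta}$, the loss is thus logarithmic when $\beta\ge1/6$ and polynomial when $\beta<1/6$. For tests that use only signs and ranks, the transition takes place at $\beta=1/2$.
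\end{abstract}

\section{Introduction}\label{sec:intro}

How much power is lost in detecting rare effects when the noise distribution is unknown? We address this question for the problem of testing
\begin{align}
H_0^n:&\quad X_1,\dots,X_n \text{ i.i.d.\ with density } f(x); \label{h0}\\
H_1^n:&\quad X_1,\dots,X_n \text{ i.i.d.\ with density } q(x)=(1-\eps)f(x)+\eps f(x-\mu). \label{h1}
\end{align}
The fraction $\eps\in(0,1]$, the shift $\mu>0$ and the density $f$ are unknown. Unless we say otherwise, all three may vary with $n$, and limits are taken as $n\to\infty$. We make one assumption.
\begin{enumerate}
\item[(A1)] $f$ belongs to the class $\cU$ of even densities that are nonincreasing on $(0,\infty)$.
\end{enumerate}

We call a test \emph{distribution-free} at level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every continuous distribution symmetric about zero.\footnote{The tests below have level $\alpha$ conditionally on $|X_1|,\dots,|X_n|$. Randomization makes their size exactly $\alpha$ under every such distribution, and can only increase their power.} It is \emph{asymptotically powerful} if its power tends to one for each fixed $\alpha$. Put $Y_i=|X_i|$ and $\xi_i=\sign(X_i)$. The \emph{sign sequence} $\xi_{(1)},\dots,\xi_{(n)}$ lists the signs by decreasing value of $Y_i$, and a \emph{signed-rank test} is one that depends on the data only through this sequence. As usual, $\sqrt n\eps\to0$ is the sparse regime and $\sqrt n\eps\to\infty$ is the dense regime.

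\subsection{A benchmark: the likelihood ratio test}\label{sec:bench}

The likelihood ratio test (LRT) uses the true $(f,\eps,\mu)$. It is classical that it is asymptotically powerful if and only if
\[
\Delta_n:=n\int\big(\sqrt q-\sqrt f\big)^2\to\infty .
\]
We measure the loss of any other test by how fast $\Delta_n$ must grow for that test to be asymptotically powerful. A coarser comparison is customary. Given $f$ and a sequence of shifts, let $\beta^*$ be the supremum of those $\beta$ for which the LRT is asymptotically powerful with $\eps=n^{-\beta}$. A test \emph{achieves the detection boundary} if it is asymptotically powerful for every $\beta<\beta^*$.

The standard example is the generalized Gaussian model, $f(x)\propto\exp(-|x|^\gamma/\gamma)$ with $\gamma>0$. Its boundary in the sparse regime is due to \citet{Ing97} for $\gamma=2$ and to \citet{DJ04} in general. In the dense regime, with $\beta<1/2$ and $\mu=n^{s-1/2}$, \citet{AW13} found the boundary to be
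\begin{equation}\label{dense}
s=\beta\quad\text{if }\gamma\ge\tfrac12,\qquad\qquad
s=\frac12-\frac{1-2\beta}{1+2\gamma}<\beta\quad\text{if }\gamma<\tfrac12 .
\end{equation}

\subsection{The CUSUM sign test and later work}

When the null distribution function $F$ is known, one can use the higher criticism of \citet{DJ04}. \citet{AW13} introduced a signed-rank counterpart, the CUSUM sign test. The two statistics are
\begin{equation}\label{old}
{\rm HC}=\sup_x\frac{\sqrt n\,(F(x)-F_n(x))}{\sqrt{F(x)(1-F(x))}},\qquad
{\rm CS}=\max_{k\le n}\frac{\xi_{(1)}+\dots+\xi_{(k)}}{\sqrt k},
\end{equation}
where $F_n$ is the empirical distribution function. The main result of \citet{AW13} is that the CUSUM sign test achieves the detection boundary in the generalized Gaussian model, with the possible exception of the dense regime when $\gamma<1/2$. They left that case open for the higher criticism as well.

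Most later results on other models take the null as known. This is so for \citet{CW14}, who work with the Hellinger distance, and for \citet{Dit19}. It is also so for \citet{AY19}, who show that under polynomial tails the higher criticism is suboptimal while a scan over intervals is optimal. \citet{Hua20} gives a distribution-free test for two samples, again optimal in the generalized Gaussian model.

The closest work on an unknown $f$ of general shape concerns estimation of the center of symmetry, which corresponds to $\eps=1$. \citet{CV25} compare counts in mirrored intervals, and attain the Hellinger benchmark up to logarithmic factors for mixtures of symmetric log-concave densities. Using step densities with randomly placed steps, they also show that over $\cU$ a loss of at least about $n^{1/10}$ in sample size is unavoidable. \citet{WG26} remove the logarithmic factors for symmetric unimodal densities with monotone hazard rate.

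\subsection{A new testing procedure: the histogram sign test}

Under \eqref{h1}, positive signs are in excess near $|x|=\mu$ and wherever $f$ decreases quickly. The CUSUM sign test only looks at initial segments of the sign sequence. Our first test, the \emph{tree sign test}, searches over all dyadic partitions of that sequence. Our second test, the \emph{histogram sign test}, also uses the values $Y_i$ to find where $f$ decreases, and gives more weight to the signs observed there. This does not affect the level, because the signs are independent of the $Y_i$ under the null.

\medskip\noindent
{\bf Main result.} Under (A1), the histogram sign test is asymptotically powerful whenever
\begin{equation}\label{main}
\Delta_n\gg\log n+\eps\,n^{1/6}
\end{equation}
(Proposition~\ref{prp:hist}). For every $\eps\ge(\log n)/n$, the right-hand side is optimal up to a constant factor among distribution-free tests (Proposition~\ref{prp:lower}). In particular, the test achieves the detection boundary for every symmetric unimodal null as long as $\beta^*>1/6$, and $1/6$ cannot be lowered. In the generalized Gaussian model it achieves the boundary for all $\gamma>0$ and in all regimes (Proposition~\ref{prp:tree}), which neither the CUSUM sign test nor the higher criticism does (Proposition~\ref{prp:old}).

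\subsection{Content}

Section~\ref{sec:new} defines the two tests and states their guarantees. Section~\ref{sec:other} gives the limits that apply to all distribution-free tests, to signed-rank tests, and to the two tests in \eqref{old}. Section~\ref{sec:disc} discusses the assumptions. Lower bounds are proved in Appendix~\ref{app:lower}, and results on specific tests in Appendix~\ref{app:perf}.

\subsection{Notation}

We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, and $\|\cdot\|$ for the Euclidean norm. We set $0/0=0$. For positive sequences, $a_n\lesssim b_n$ means $a_n=O(b_n)$, $a_n\asymp b_n$ means that this holds in both directions, and $a_n\gg b_n$ means $a_n/b_n\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. An event holds with high probability if its probability tends to one. Finally, $\bY=(Y_1,\dots,Y_n)$.

\section{Two new distribution-free tests}\label{sec:new}

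\subsection{The tree sign test}

Let $s=(s_1,\dots,s_N)$ be a sequence of signs. Append zeros until its length is $2^d$, where $N\le2^d<2N$. A \emph{node} is an interval obtained from $\{1,\dots,2^d\}$ by halving zero or more times. Define
\[
\Gamma(s)=\max_{\cP}\ \sum_{I\in\cP}\Big(\frac1{\sqrt{|I|}}\sum_{i\in I}s_i-2\Big),
\]
where $\cP$ ranges over the partitions of $\{1,\dots,2^d\}$ into nodes. For the empty sequence, $\Gamma=-\infty$. The maximum is computed in $O(N)$ operations by the bottom-up recursion of dyadic CART \citep{Don97}, from which we borrow the penalized search over partitions. Other multiscale tests based on signs and ranks appear in \citet{Dum02} and \citet{Roh08}.

The number of partitions with $r$ parts is at most the Catalan number ${\rm Cat}_{r-1}$, and $\sum_{r\ge1}{\rm Cat}_{r-1}4^{-r}=1/2$. For i.i.d.\ Rademacher signs, the inequality $\cosh x\le e^{x^2/2}$ thus gives $\E e^{\Gamma}\le\sum_r{\rm Cat}_{r-1}e^{-3r/2}\le1$, so that
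\begin{equation}\label{treenull}
\P(\Gamma\ge t)\le e^{-t}.
\end{equation}
The tree sign test rejects when $\Gamma(\xi_{(1)},\dots,\xi_{(n)})\ge\log(1/\alpha)$. It is a distribution-free signed-rank test.

\begin{prp}\label{prp:tree}
Under {\rm(A1)}, each of the following conditions makes the tree sign test asymptotically powerful.
\begin{enumerate}
\item[(i)] $\Delta_n\gg\big(1+(n\eps^2)^{1/4}\big)\log n$.
\item[(ii)] $\Delta_n\gg m\log n$, and $\{y>\mu/2:f(y-\mu)>0\}$ is a union of $m$ intervals on each of which the ratio $f(y-\mu)/f(y)\in[1,\infty]$ is monotone.
\end{enumerate}
\end{prp}

By (i), in the sparse regime $\Delta_n\gg\log n$ suffices for every $f\in\cU$. By (ii), it suffices in all regimes when $f$ is log-concave ($m=1$) or a Student density ($m\le3$).

We will use the following comparison, which comes from Lemma~\ref{lem:J}. For the same $f$ and $\mu$, and $0<t\le1$,
\begin{equation}\label{scaling}
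\tfrac14t^2\Delta_n(\eps)\le\Delta_n(t\eps)\le4t\,\Delta_n(\eps).
\end{equation}
Consequently,
\begin{equation}\label{poly}
\Delta_n(n^{-\beta})\gg n^{\beta'-\beta}\quad\text{whenever }\beta<\beta'<\beta^*.
\end{equation}

\medskip\noindent
{\em Generalized Gaussian mixture model.} The logarithm of the ratio in (ii) is $(y^\gamma-|y-\mu|^\gamma)/\gamma$. It is monotone on $(\mu/2,\mu]$ and on $(\mu,\infty)$, so (ii) applies with $m=2$. By \eqref{poly}, the tree sign test achieves the detection boundary for every $\gamma>0$ and every sequence of shifts. This includes the second case of \eqref{dense}.

\subsection{The histogram sign test}\label{sec:hist}

A \emph{bandwidth} is a number $h=2^j$ with $j\in\mathbb Z$. For $k\ge1$, let $I_k=(kh,(k+1)h]$, let $N_k$ be the number of $Y_i$ in $I_k$, and put
\[
W_k=I_k\cup I_{k+1}\cup I_{k+2},\qquad
Z_k=\frac{\sum_{i:Y_i\in W_k}\xi_i}{\sqrt{N_k+N_{k+1}+N_{k+2}}} .
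\]
Let $\cB$ be the set of bandwidths for which $(h,(n+1)h]$ contains some $Y_i$. Then $|\cB|\le n(1+\log_2(n+1))$.

We use the histogram in two ways. The first is to weight the signs. Let $\kappa$ be one of $\kappa_1=\lceil n^{1/6}\rceil$ and $\kappa_2=\lceil n^{1/3}\rceil$, and define
\[
L_k=\sqrt{2\log(2+k/\kappa)},\qquad
w_k=\big(\sqrt{N_k}-\sqrt{N_{k+1}}-2L_{k+1}\big)_+,\qquad
T(h,\kappa)=\frac{\sum_{k=1}^nw_kZ_k}{\sqrt3\,\|w\|},
\]
where $w=w(h,\kappa)=(w_1,\dots,w_n)$. For an integer $v\ge1$, let $\hat h_v$ be the smallest $h\in\cB$ with $\|w(h,\kappa_2)\|^2\ge v\kappa_2$, if there is one. Estimating the scores of a test from the data goes back at least to \citet{Haj62}, and thresholding after taking square roots of counts is familiar in density estimation \citep{BCZZZ10}.

The second is to select the cells where the histogram falls steeply. Let $\xi^h$ be the subsequence of the sign sequence formed by the observations in those cells $I_k$, $4\le k\le n$, for which
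\begin{equation}\label{select}
\sqrt{N_{k-3}}-\sqrt{N_{k+2}}\ge\tfrac12\sqrt{N_k}+4\sqrt{\log n}.
\end{equation}

Put $t_0=\log(4/\alpha)$ and $t_1=\log(8|\cB|/\alpha)$. The histogram sign test rejects when at least one of the following occurs:
\begin{enumerate}
\item[(R1)] $\Gamma(\xi_{(1)},\dots,\xi_{(n)})\ge t_0$;
\item[(R2)] $\Gamma(\xi^h)\ge t_1$ for some $h\in\cB$;
\item[(R3)] $T(h,\kappa)\ge\sqrt{2t_1}$ for some $h\in\cB$ and $\kappa\in\{\kappa_1,\kappa_2\}$;
\item[(R4)] $T(\hat h_v,\kappa_2)\ge\sqrt{2(t_0+v)}$ for some $v\ge1$.
\end{enumerate}
Each observation lies in at most three of the $W_k$. By the Cauchy--Schwarz inequality, $T=\sum_ic_i\xi_i$, where the $c_i$ are functions of $\bY$ and $\sum_ic_i^2\le1$. Under a symmetric distribution and given $\bY$, \eqref{treenull} and Hoeffding's inequality bound the probability of each of the four events by $\alpha/4$. The test is therefore distribution-free at level $\alpha$, for every $n$.

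\begin{prp}\label{prp:hist}
Under {\rm(A1)}, the histogram sign test is asymptotically powerful whenever $\Delta_n\gg\log n+\eps n^{1/6}$.
\end{prp}

Since $(f,\eps,\mu)$ may vary with $n$, this guarantee is uniform. Through (R1), the test also has the guarantees of Proposition~\ref{prp:tree}.

\medskip\noindent
{\em The detection boundary.} Suppose $\beta^*>1/6$ and $\beta<\beta^*$. Applying \eqref{poly} with $\beta'>\beta\vee\frac16$ gives \eqref{main}. So the histogram sign test achieves the detection boundary for every $f\in\cU$ and all shifts with $\beta^*>1/6$. In the same way, the tree sign test achieves it when $\beta^*>1/2$.

\section{Other tests}\label{sec:other}

\subsection{Arbitrary distribution-free tests and signed-rank tests}

The next result shows that \eqref{main} is optimal, even among tests that are given $\eps$.

\begin{prp}\label{prp:lower}
For $\alpha,\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $(\log n)/n\le\eps\le1$. For every distribution-free test at level $\alpha$, there are $f\in\cU$ and $\mu>0$ such that the power is at most $\alpha+\delta$ and
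\[
\Delta_n\ge c\big(\log n+\eps n^{1/6}\big).
\]
For a signed-rank test, the same holds with $\Delta_n\ge c\big(\log n+(n\eps^2)^{1/4}\big)$.
\end{prp}

For $\eps=n^{-\beta}$, the order of $\Delta_n$ needed for detection uniformly over $\cU$ is therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $0\le\beta<1/6$ & $1/6\le\beta<1/2$ & $1/2\le\beta<1$\\ \hline
likelihood ratio test & $1$ & $1$ & $1$\\
best distribution-free test & $n^{1/6-\beta}$ & $\log n$ & $\log n$\\
best signed-rank test & $n^{1/4-\beta/2}\ (\dagger)$ & $n^{1/4-\beta/2}\ (\dagger)$ & $\log n$
\end{tabular}
\end{center}
The entries marked $(\dagger)$ are determined up to a factor $\log n$, and the others up to a constant. Throughout the dense regime, replacing the $Y_i$ by their ranks costs a power of $n$.

The polynomial losses remain when $f$ is not allowed to vary with $n$. Give $\cU$ the $L^1$ metric.

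\begin{prp}\label{prp:fixed}
Let $\eps=n^{-\beta}$ with $0\le\beta<1/6$, and take any sequence of distribution-free tests at level $\alpha$. For every $f$ in a dense $G_\delta$ subset of $\cU$, there are shifts $\mu_n$ and a subsequence along which $\Delta_n\ge n^{1/6-\beta-o(1)}$ and the power is at most $\alpha+o(1)$. For signed-rank tests, this holds for $0\le\beta<1/2$ with $\Delta_n\ge n^{1/4-\beta/2-o(1)}$.
\end{prp}

Setting $\mu_n=1$ outside the subsequence, we get $\beta^*>\beta$ from \eqref{scaling}, although the test is not asymptotically powerful at $\beta$. Hence the values $1/6$ and $1/2$ at the end of Section~\ref{sec:hist} cannot be lowered.

\subsection{The CUSUM sign test and the higher criticism}

\begin{prp}\label{prp:old}
Let $f$ be generalized Gaussian with fixed $\gamma\le1$. Let $\eps=n^{-\beta}$ and $\mu=n^{s-1/2}$, where $0<s<\beta<1/2$. When calibrated to have size tending to $\alpha$, the tests that reject for large values of ${\rm CS}$ and of ${\rm HC}$ both have power tending to $\alpha$.
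\end{prp}

In view of \eqref{dense}, both tests miss the detection boundary in the dense regime when $\gamma<1/2$.

\section{Discussion}\label{sec:disc}

\subsection{Beyond the unimodal location model}

Symmetry alone is not enough. Let $f$ be uniform on $\bigcup_{|j|\le n^2}[2j-\frac12,2j+\frac12]$ and let $\mu=1$. Then $\Delta_n\ge n\eps$, while $q$ is within total variation distance $n^{-2}$ of its symmetrization. Every distribution-free test thus has power at most $\alpha+1/n$.

Like the main result of \citet{AW13}, ours concerns effects that are translates of the null. Their sufficient conditions for the CUSUM sign test allow other effect distributions, and in special models they require a growth of only $\log\log n$. Running their test alongside ours, each at level $\alpha/2$, retains both sets of guarantees. We have not optimized the numerical constants in our tests or studied them by simulation.

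\subsection{Effects of both signs}

\citet{AW13} ask what happens when effects of both signs are present. Suppose an effect equals $\mu$ with a fixed probability $\tau$ and $-\mu$ otherwise. If $\tau=1/2$, the alternative is symmetric and no distribution-free test has power above $\alpha$. If $\tau>1/2$, the law of $\bY$ is the same as under \eqref{h1}, the conditional means of the signs are multiplied by $2\tau-1$, and by convexity $\Delta_n$ is no larger than under \eqref{h1}. Our proofs use these means only through lower bounds up to constant factors, so Propositions~\ref{prp:tree} and~\ref{prp:hist} still hold. The case $\tau<1/2$ is covered by also applying the test to $-X_1,\dots,-X_n$.

\begin{thebibliography}{99}

\bibitem[Arias-Castro and Wang(2013)]{AW13}
Arias-Castro, E. and M. Wang (2013). Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.

\bibitem[Arias-Castro and Ying(2019)]{AY19}
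Arias-Castro, E. and A. Ying (2019). Detection of sparse mixtures: higher criticism and scan statistic. {\em Electron. J. Stat.} 13, 208--230.

\bibitem[Birg\'e(1987)]{Bir87}
Birg\'e, L. (1987). On the risk of histograms for estimating decreasing densities. {\em Ann. Statist.} 15, 1013--1022.

\bibitem[Birg\'e and Massart(1995)]{BM95}
Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. {\em Ann. Statist.} 23, 11--29.

\bibitem[Brown et~al.(2010)]{BCZZZ10}
Brown, L., T. Cai, R. Zhang, L. Zhao, and H. Zhou (2010). The root--unroot algorithm for density estimation as implemented via wavelet block thresholding. {\em Probab. Theory Related Fields} 146, 401--433.

\bibitem[Cai and Wu(2014)]{CW14}
Cai, T. T. and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. {\em IEEE Trans. Inform. Theory} 60, 2217--2232.

\bibitem[Compton and Valiant(2025)]{CV25}
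Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Darling and Erd\H{o}s(1956)]{DE56}
Darling, D. A. and P. Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of independent random variables. {\em Duke Math. J.} 23, 143--155.

\bibitem[Ditzhaus(2019)]{Dit19}
Ditzhaus, M. (2019). Signal detection via Phi-divergences for general mixtures. {\em Bernoulli} 25, 3041--3068.

\bibitem[Donoho(1997)]{Don97}
Donoho, D. (1997). CART and best-ortho-basis: a connection. {\em Ann. Statist.} 25, 1870--1911.

\bibitem[Donoho and Jin(2004)]{DJ04}
Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\em Ann. Statist.} 32, 962--994.

\bibitem[D\"umbgen(2002)]{Dum02}
D\"umbgen, L. (2002). Application of local rank tests to nonparametric regression. {\em J. Nonparametr. Stat.} 14, 511--537.

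\bibitem[H\'ajek(1962)]{Haj62}
H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. {\em Ann. Math. Statist.} 33, 1124--1147.

\bibitem[Huang(2020)]{Hua20}
Huang, R. (2020). Detecting sparse heterogeneous mixtures in a two-sample problem. arXiv:2011.13496.

\bibitem[Ingster(1997)]{Ing97}
Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\em Math. Methods Statist.} 6, 47--69.

\bibitem[Jaeschke(1979)]{Jae79}
Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. {\em Ann. Statist.} 7, 108--115.

\bibitem[Rohde(2008)]{Roh08}
Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. {\em Ann. Statist.} 36, 1346--1374.

\bibitem[Wang and Gao(2026)]{WG26}
Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

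\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Lower bounds}\label{app:lower}

\subsection{Preliminaries}

The following notation is used in both appendices. For $y>0$, let
\begin{align*}
p(y)&=q(y)+q(-y)=2(1-\eps)f(y)+\eps f(y-\mu)+\eps f(y+\mu),\\
a(y)&=q(y)-q(-y)=\eps\big(f(y-\mu)-f(y+\mu)\big)\ge0,
\end{align*}
and $\theta=a/p\in[0,1]$. Under \eqref{h1}, the $Y_i$ have density $p$. Given $\bY$, the signs are independent with means $\theta(Y_i)$. For $y>\mu/2$, let $g(y)=f(y-\mu)\ge f(y)$ and $b=\eps(g-f)$. For $E\subset(\mu/2,\infty)$, let
\[
J(E)=n\int_E\frac{b^2}{2f+b},\qquad J=J\big((\mu/2,\infty)\big).
\]

\begin{lem}\label{lem:J}
We have $J/2\le\Delta_n\le2J$ and $J\le n\eps$. Replacing $\eps$ by $t\eps$, with $0<t\le1$, multiplies $J$ by a factor between $t^2$ and $t$.
\end{lem}

\begin{proof}
Pointwise, $(\sqrt q-\sqrt f)^2$ lies between $\frac12(q-f)^2/(q+f)$ and $(q-f)^2/(q+f)$. At $y>\mu/2$, the last expression equals $b^2/(2f+b)$. At the reflected point $\mu-y$ it equals $b(y)^2/((2-\eps)g(y)+\eps f(y))$, which is no larger. This proves the first claim. The others follow from $J\le n\int b$ and $t(2f+b)\le2f+tb\le2f+b$.
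\end{proof}

We bound total variation distances by the square root of the $\chi^2$ divergence.

\subsection{The logarithmic term}

\begin{lem}\label{lem:log}
Uniformly over $\eps\in[(\log n)/n,1]$ and over distribution-free tests at level $\alpha$, there are $f\in\cU$ and $\mu>0$ with $J\ge(\log n)/30$ at which the power is at most $\alpha+o(1)$.
\end{lem}

\begin{proof}
Let $s=(\log n)/n$ and $\omega=s/(5\eps)\le1/5$. Let $\lambda(x)=e^{-|x|}/2$, let $\nu$ be the uniform density on $(-s/2,s/2)$, and take $f=(1-\omega)\lambda+\omega\nu$. Consider the shifts $\mu_j=js$ for $1\le j\le m=\lfloor n^{1/4}\rfloor$, with corresponding alternatives $q_j$. The intervals $E_j=(\mu_j-s/2,\mu_j+s/2)$ are disjoint. For the shift $\mu_j$, we have $b\ge1/5$ and $f\le1/2$ on $E_j$, so $J\ge ns/30$.

Define the densities
\[
\tilde q_j=(1-\omega)\lambda+(1-\eps)\omega\nu+\tfrac15\one_{E_j},\qquad
f^0=(1-\omega)\lambda+(1-\eps)\omega\nu+\tfrac s5\lambda .
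\]
By convexity, the squared Hellinger distance between $q_j$ and $\tilde q_j$ is at most that between $\lambda(\cdot-\mu_j)$ and $\lambda$. This is $O(\mu_j^2)=o(1/n)$, so we may replace $q_j$ by $\tilde q_j$. We have $f^0\ge\lambda/2$, and $f^0\ge1/5$ on every $E_j$ for large $n$. Hence
\[
\int\frac{\tilde q_j\tilde q_l}{f^0}-1=\frac1{25}\int\frac{(\one_{E_j}-s\lambda)(\one_{E_l}-s\lambda)}{f^0}\le\frac s5\one_{\{j=l\}}+s^2 .
\]
The $\chi^2$ divergence of $\frac1m\sum_j\tilde q_j^{\otimes n}$ from $(f^0)^{\otimes n}$ is thus at most $e^{ns^2}(1+n^{1/5}/m)-1\to0$. Since $f^0$ is even, the power averaged over $j$ is at most $\alpha+o(1)$.
\end{proof}

\subsection{The polynomial terms}

Call $f_0\in\cU$ \emph{regular} if it is positive, $\log f_0$ is Lipschitz, and $f_0$ is affine with negative slope on some interval $[x_0,x_1]\subset(0,\infty)$. Piecewise linear approximation, completed by exponential tails, shows that regular densities are dense in $\cU$.

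\begin{lem}\label{lem:steps}
Fix a regular $f_0$ and $\delta>0$. There is $c>0$ such that, for all large $n$ and all $\eps$ with $\eps n^{1/6}\ge\log n$, every distribution-free test at level $\alpha$ has power at most $\alpha+\delta$ at some $f\in\cU$ and $\mu>0$ with
\[
\int|f-f_0|\le\delta,\qquad J\ge c\,\eps n^{1/6}.
\]
For signed-rank tests, the same holds with $(n\eps^2)^{1/4}$ in place of $\eps n^{1/6}$ in both places.
\end{lem}

The idea of hiding the information in randomly placed steps is taken from \citet{CV25}. Comparing mixtures cell by cell is a standard device; see \citet{BM95}.

\begin{proof}
Let $K=\lceil n^{1/3}\rceil$ for general tests, and $K=\lceil(n\eps^2)^{1/4}\rceil$ for signed-rank tests. Let $\mu=\tau/(\eps\sqrt n)$, where $\tau\in(0,1)$ will be a small constant. In both cases $K\to\infty$ and $K\mu\to0$, uniformly in $\eps$. Constants below depend only on $f_0$.

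{\em Construction.} Divide $(x_0,x_1]$ into $K$ cells $C_k$ of length $2r$ and centers $c_k$. Across each cell, $f_0$ decreases by the same amount $2d$. Note that $r\asymp d\asymp1/K$. Take $n$ large enough that $\mu<(r/4)\wedge x_0$. Let $t=(t_1,\dots,t_K)$ be uniform on $[0,1/2]^K$. On $C_k$, let $f_t$ take the successive values $f_0(c_k)+d$, $f_0(c_k)$ and $f_0(c_k)-d$, with jumps at $c_k\pm t_kr$. Let $f_t=f_0$ on the rest of $(0,\infty)$, and extend $f_t$ to an even function. Each cell keeps its mass, so $f_t\in\cU$, and $\int|f_t-f_0|\le C/K$.

On the interval of length $\mu$ that follows the second jump in each cell, $b\ge\eps d$. Therefore
\[
J\ge cn\cdot K\mu\cdot\eps^2/K^2=c\tau\eps\sqrt n/K,
\]
which has the required order in both cases.

Write $p_t,a_t,\theta_t$ for the functions attached to $f_t$. All jumps are at distance at least $r/2>2\mu$ from the ends of the cells. This has three consequences.
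\begin{itemize}
\item Outside the cells, $p_t$ and $a_t$ do not depend on $t$, and $\theta_t\le C\eps\mu$ because $\log f_0$ is Lipschitz.
\item On $C_k$, they depend only on $t_k$. There $p_t\asymp1$ and $|p_t-p_{t'}|\le C/K$. Also, $\int_{C_k}p_t$ does not depend on $t$.
\item On $C_k$, $a_t(y)\le C\eps\mu+(C\eps/K)\one\{y\text{ is within }\mu\text{ of a jump}\}$.
\end{itemize}
A given $y$ is within $\mu$ of a jump with probability at most $CK\mu$. So, on $C_k$,
\begin{equation}\label{abounds}
a_t\le C/K,\qquad \E_ta_t(y)\le C\eps\mu,\qquad \int_{C_k}a_t^2\le C\eps^2\mu/K^2 .
\end{equation}

{\em General tests.} Let $P_1$ be the average over $t$ of the law of the sample under \eqref{h1} with $f=f_t$. Let $P_0$ be the same average with $q$ replaced by its symmetrization. The test rejects with probability at most $\alpha$ under $P_0$.

Label each observation by the cell that contains $Y_i$, using the label $0$ outside the cells. The labels are independent of $t$ and have the same law under $P_0$ and $P_1$. By Chernoff's bound, with high probability every cell count satisfies $n_k\le Cn/K$. Condition on such labels. The groups are then independent under both laws, so $1+\chi^2=\prod_{k=0}^K(1+\chi_k^2)$, where $\chi_k^2$ is the divergence for group $k$. We have $1+\chi_0^2\le(1+C\eps^2\mu^2)^n$.

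For $k\ge1$, let $\bar p_t$ and $\bar a_t$ be $p_t$ and $a_t$ divided by $\int_{C_k}p_t\asymp1/K$. With respect to Lebesgue measure and uniform signs, the two densities of the group are
\[
m_1=\E_t\prod_{i=1}^{n_k}\big(\bar p_t(y_i)+\xi_i\bar a_t(y_i)\big),\qquad m_0=\E_t\prod_{i=1}^{n_k}\bar p_t(y_i).
\]
By Jensen's inequality, $1/m_0\le\E_t\prod_i1/\bar p_t(y_i)$. Let $t,t',t''$ be independent copies. Expanding the square and averaging over the signs gives
\[
\chi_k^2=\int\frac{(m_1-m_0)^2}{m_0}\le\E\big[(A+B)^{n_k}-A^{n_k}\big],\qquad
A=\int_{C_k}\frac{\bar p_t\bar p_{t'}}{\bar p_{t''}},\quad B=\int_{C_k}\frac{\bar a_t\bar a_{t'}}{\bar p_{t''}} .
\]
Here $0\le A=1+\int_{C_k}(\bar p_t-\bar p_{t''})(\bar p_{t'}-\bar p_{t''})/\bar p_{t''}\le1+C/K^2$. Also $0\le B\le CK\int_{C_k}a_ta_{t'}$, so \eqref{abounds} gives $B\le C/K^2$ and $\E B\le C\eps^2\mu^2$. Since $n_k/K^2\le Cn/K^3\le C$,
\[
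\chi_k^2\le n_k(1+C/K^2)^{n_k}\E B\le Cn_k\eps^2\mu^2 .
\]
Thus $1+\chi^2\le\exp(Cn\eps^2\mu^2)=\exp(C\tau^2)$. The power averaged over $t$ is at most $\alpha+C\tau+o(1)$, and we take $\tau$ small.

{\em Signed-rank tests.} Let $\Pi_t(y)=\int_0^yp_t$ and $U_i=\Pi_t(Y_i)$. The sign sequence is a function of the pairs $(U_i,\xi_i)$, and this function does not depend on $t$. With respect to the uniform law on $(0,1)\times\{\pm1\}$, each pair has density $1+\xi\vartheta_t(u)$, where $\vartheta_t=\theta_t\circ\Pi_t^{-1}$. The uniform law itself yields the null law of the sign sequence.

The intervals $C_k'=\Pi_t(C_k)$ do not depend on $t$. On $C_k'$ the function $\vartheta_t$ depends only on $t_k$, and outside these intervals it is at most $C\eps\mu$. The divergence of the mixture over $t$ from the uniform law therefore satisfies
\begin{equation}\label{rankchi}
1+\chi^2=\E\Big(1+\int\vartheta_t\vartheta_{t'}\Big)^n\le e^{C\tau^2}\prod_{k=1}^K\E e^{S_k},\qquad S_k=n\int_{C_k'}\vartheta_t\vartheta_{t'} .
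\end{equation}
By the Cauchy--Schwarz inequality and \eqref{abounds}, $0\le S_k\le Cn\eps^2\mu/K^2\le C$. Hence $\E e^{S_k}\le1+C\E S_k$.

Suppose $t_k$ is changed by an amount $x$. Each jump in $C_k$ moves by $r|x|$, while $\Pi_t$ changes by at most $4dr|x|$ in supremum norm. Since $p_t\ge c$ on $C_k$ and $d\to0$, each of the two maps $t_k\mapsto\Pi_t(c_k\pm t_kr)$ changes by at least $cr|x|$ for large $n$. A given $u\in C_k'$ is thus within $C\mu$ of the image of a jump with probability at most $CK\mu$. It follows that $\E_t\vartheta_t(u)\le C\eps\mu$, and so $\sum_k\E S_k\le Cn\eps^2\mu^2=C\tau^2$. Now \eqref{rankchi} gives $1+\chi^2\le\exp(C\tau^2)$, and we conclude as before.
\end{proof}

\subsection{Proof of Propositions~\ref{prp:lower} and~\ref{prp:fixed}}

For Proposition~\ref{prp:lower}, apply Lemma~\ref{lem:steps} with any regular $f_0$ if the polynomial term is at least $\log n$, and Lemma~\ref{lem:log} otherwise. Then use $\Delta_n\ge J/2$.

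For Proposition~\ref{prp:fixed}, let $\rho>0$ be the exponent $1/6-\beta$ or $1/4-\beta/2$. Let $O_m$ be the set of $f\in\cU$ for which there are $n\ge m$ and $\mu>0$ with $\Delta_n>n^{\rho-1/m}$ and power less than $\alpha+1/m$. For fixed $n$ and $\mu$, both $\Delta_n$ and the power are continuous in $f$, so $O_m$ is open. By Lemma~\ref{lem:steps} it is dense. Since $\cU$ is closed in $L^1$, Baire's theorem shows that $\bigcap_mO_m$ is a dense $G_\delta$ set. Its elements have the stated property. \qed

\section{Performance bounds}\label{app:perf}

All probabilities in this appendix are under \eqref{h1}, unless stated otherwise. Under the conditions of Propositions~\ref{prp:tree} and~\ref{prp:hist} we have $n\eps\ge J\gg\log n$, so in their proofs we assume $\eps\ge1/n$. To show that the power tends to one, it is enough that every subsequence have a further subsequence along which it does. We therefore pass to subsequences freely.

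\subsection{A general bound for the tree statistic}

\begin{lem}\label{lem:tree}
There is an absolute constant $C$ with the following property. Let $s_1,\dots,s_N$ be independent signs with $\E s_i\ge u_i\ge0$. Let $\sigma>0$ and $V=\sum_{i<N}|\log(u_{i+1}\vee\sigma)-\log(u_i\vee\sigma)|$. If $\|u\|^2\ge C(V+N\sigma^2+\log(2N))$, then
\[
\P\big(\Gamma(s)\ge\|u\|^2/576\big)\ge1-576/\|u\|^2 .
\]
\end{lem}

\begin{proof}
Set $u_i=0$ for $N<i\le2^d$. Call a node $I$ \emph{open} if $|I|\max_Iu_i^2>576$. Singletons are not open, and the parent of an open node is open. The maximal nodes that are not open form a partition $\cP$. Each of them contributes at most $576$ to $\|u\|^2$, so $r:=|\cP|\ge\|u\|^2/576$.

Call an open node \emph{uneven} if $|I|\min_Iu_i^2<144$. We count uneven nodes in three groups.
\begin{itemize}
\item Those containing an index larger than $N$ also contain $N$, since they are open. There are at most $d$ of them.
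\item Among the others, those with $|I|\sigma^2>144$ number at most $\sum_{j:2^j\sigma^2>144}N2^{-j}\le N\sigma^2$.
\item In each remaining uneven node of length $2^j$, the sequence $\log(u_i\vee\sigma)$ crosses the band from $\log(12\cdot2^{-j/2})$ to $\log(24\cdot2^{-j/2})$. Nodes of equal length are disjoint, each band has width $\log2$, and almost every real number lies in at most two bands. So there are at most $2V/\log2$ such nodes.
\end{itemize}
If $C$ is large, then $r\ge2$ and there are at most $r/4$ uneven nodes. At least $r/2$ members of $\cP$ then have a parent that is open and not uneven. Each such member has $|I|\min_Iu_i^2\ge72$, so $|I|^{-1/2}\sum_Is_i$ has mean at least $8$. For the other members this mean is nonnegative. The sum over $\cP$ thus has mean at least $4r$ and variance at most $r$. By Chebyshev's inequality it is at least $3r$ with probability at least $1-1/r$, and then $\Gamma(s)\ge r$.
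\end{proof}

Let $u$ be a function on $(0,\infty)$ with $0\le u\le\theta$, and let $V_\sigma(u)$ be the total variation of $\log(u\vee\sigma)$. The sum $\sum_iu(Y_i)^2$ has mean $n\int u^2p$, and its variance is at most its mean. If that mean tends to infinity, the sum is at least half of it with high probability. Applying Lemma~\ref{lem:tree} given $\bY$, we find that
\begin{equation}\label{crit}
n\int u^2p\gg V_\sigma(u)+n\sigma^2+\log n
\quad\Longrightarrow\quad
\Gamma(\xi_{(1)},\dots,\xi_{(n)})\to\infty\ \text{ in probability}.
\end{equation}

\subsection{A lower bound on the means of the signs}

On $(\mu/2,\infty)$ we have $a\ge b$ and $f+b\le p\le2f+a$. Hence, for any function $b'$ with $0\le b'\le a$,
\begin{equation}\label{theta}
\theta\ge\frac{b'}{2f+b'}\ge\frac13\Big(1\wedge\frac{b'}{f+\ell}\Big),\qquad\text{where }\ell=\frac1{n\mu}.
\end{equation}
Let $\bar g=g\wedge\frac4{\eps\mu}$. On $(\mu/2,\infty)$ define
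\[
z=\log\frac{\bar g+\ell}{f+\ell}\ge0,\qquad
u_0=\frac13\Big(1\wedge\frac b{f+\ell}\Big)=\frac13\big(1\wedge\eps(e^z-1)\big),
\]
and set $z=u_0=0$ on $(0,\mu/2]$. The two expressions for $u_0$ agree: since $f\le1/\mu$ on $(\mu/2,\infty)$, both equal $1/3$ where $\bar g\ne g$.

\begin{lem}\label{lem:u0}
We have $u_0\le\theta$, and $z$ has total variation $O(\log n)$. For every measurable $E\subset(\mu/2,\infty)$,
\[
J(E)\le72\,n\int_Eu_0^2p+3 .
\]
\end{lem}

\begin{proof}
The first claim is \eqref{theta}. On $(\mu/2,\infty)$, the function $\bar g$ is unimodal and $f$ is monotone, and both are at most $4/(\eps\mu)$. So the variation of $z$ is at most $4\log(1+4n/\eps)=O(\log n)$.

Outside $E_0=\{f<\ell,\ b<\ell\}$ we have $u_0\ge\frac16b/(2f+b)$. As $p\ge(2f+b)/2$, this gives $b^2/(2f+b)\le72u_0^2p$ there. It remains to bound $J(E_0)\le n\int_{E_0}b$. The part of $E_0$ in $(\mu/2,\mu]$ contributes at most $n\ell\mu/2=1/2$. The part in $(\mu,\infty)$ lies in the half-line $\{y>\mu:g(y)<2\ell/\eps\}$. If $y_0$ is the left end of this half-line, then
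\begin{equation}\label{telescope}
n\int_{y_0}^\infty b=n\eps\int_{y_0-\mu}^{y_0}f,
\end{equation}
which is at most $2n\ell\mu=2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:tree}}

For (ii), take $u=b/(2f+b)$ on $(\mu/2,\infty)$ and $u=0$ elsewhere, with $\sigma=1/n$. Where $g>0$, $u$ is a monotone function of $g/f$, so $V_\sigma(u)=O(m\log n)$. Also $n\int u^2p\ge J/2$. Hence \eqref{crit} applies.

For (i), let $K=1+(n\eps^2)^{1/4}$ and $\eta=\log(eK)/K\le1$. The sum of all the signs has mean $n\int a$ and variance at most $n$. If $\sqrt n\int a\to\infty$, the partition with one part shows that $\Gamma\to\infty$ in probability. We may therefore assume that $\sqrt n\int a=O(1)$. Where $z\le2\eta$ we have $u_0\le3\eps\eta$. Since also $u_0p\le a$ and $\eps\sqrt n\le K^2$,
\[
n\int_{\{z\le2\eta\}}u_0^2p\le3\eps\eta\,n\int a\lesssim K^2\eta\lesssim K\log n=o(J).
\]
By Lemma~\ref{lem:u0}, it follows that $n\int_{\{z>2\eta\}}u_0^2p\gtrsim J$.

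Take $\sigma=n^{-1/2}$ and $u=u_0K^{-2\chi(z)}$, where $\chi$ equals $1$ on $[0,\eta]$, equals $0$ on $[2\eta,\infty)$, and is affine in between. Then $n\int u^2p\gtrsim J$. Regard $u$ as a function of $z$. For $z\le\eta$ we have $u\le\eps K^{-2}\le\sigma$. For $z\ge\eta$, $\log u$ is Lipschitz with constant
\[
\frac1{1-e^{-\eta}}+\frac{2\log K}\eta\le\frac{2+2\log K}\eta=2K .
\]
So $V_\sigma(u)=O(K\log n)$ by Lemma~\ref{lem:u0}, and \eqref{crit} applies. \qed

\subsection{The cell counts}

For a bandwidth $h$ and $k\ge1$, define
\[
\pi_k=\E N_k,\qquad e_k=\sqrt{N_k}-\sqrt{\pi_k},\qquad D_k=\sqrt{\pi_k}-\sqrt{\pi_{k+1}},\qquad \Psi(h)=\sum_{k\ge1}D_k^2 .
\]
We write $\pi_k(h)$ and $D_k(h)$ when several bandwidths are involved. Let $h_0$ be the bandwidth in $[\mu,2\mu)$. The density $p$ is nonincreasing on $(\mu,\infty)$. So for $h\ge h_0$ we have $D_k\ge0$ and $\pi_k\le n/k$.

\begin{lem}\label{lem:Psi}
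If $h<h_0$, then $\Psi(h)\le8J/\eps^2$. If $M\ge1$ is a power of two, then
\[
\Psi(Mh_0)\ge\frac M4\sum_{j\ge2M}D_j(h_0)^2 .
\]
\end{lem}

\begin{proof}
Let $\varphi(h)=\int(\sqrt{f(x)}-\sqrt{f(x+h)})^2{\rm d}x$. The level sets of $\sqrt f$ are centered intervals, and the overlap of two such intervals cannot increase as one of them is moved away. Hence $\varphi$ is nondecreasing on $(0,\infty)$. Now $p$ is a positive combination of translates of $f$, with total weight $2$. The triangle inequality, first in $L^2(I_k)$ and then across the components, gives for $h\le\mu$
\[
\Psi(h)\le n\int_0^\infty\big(\sqrt{p(y)}-\sqrt{p(y+h)}\big)^2{\rm d}y\le2n\varphi(h)\le2n\varphi(\mu)=4n\int_{\mu/2}^\infty\big(\sqrt g-\sqrt f\big)^2 .
\]
Since $2f+b\le2g$, we have $b^2/(2f+b)\ge\eps^2(\sqrt g-\sqrt f)^2/2$. The first claim follows.

By monotonicity, $\pi_k(Mh_0)\ge M\pi_{(k+1)M}(h_0)$ and $\pi_{k+2}(Mh_0)\le M\pi_{(k+2)M}(h_0)$. Therefore
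\[
D_k(Mh_0)+D_{k+1}(Mh_0)\ge\sqrt M\sum_{j=(k+1)M}^{(k+2)M-1}D_j(h_0).
\]
Squaring and summing over $k\ge1$ proves the second claim.
\end{proof}

If $N$ is binomial or Poisson with mean $m$, Chernoff's bound and the inequality $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give
\begin{equation}\label{root}
\P\big(|\sqrt N-\sqrt m|>t\big)\le2e^{-t^2},\qquad t\ge0 .
\end{equation}

\begin{lem}\label{lem:noise}
Let $\kappa\in\{\kappa_1,\kappa_2\}$ and $\zeta_k=(|e_k|-L_k)_+$. With high probability, $\sum_{k=1}^{n+2}\zeta_k^2\le10\kappa$ for all bandwidths simultaneously.
\end{lem}

\begin{proof}
Fix $h$, and suppose first that the sample size is Poisson with mean $n$, so that the $N_k$ are independent. By \eqref{root}, $\P(\zeta_k^2>x)\le2e^{-L_k^2-x}$ for $x\ge0$. Hence $\E e^{\zeta_k^2/2}\le1+2e^{-L_k^2}$. Since $\sum_ke^{-L_k^2}=\sum_k(2+k/\kappa)^{-2}\le\kappa/2$, Markov's inequality shows that the bound fails with probability at most $e^{-4\kappa}$. The Poisson sample size equals $n$ with probability at least $1/(e\sqrt n)$. So in the original model, the bound fails for this $h$ with probability at most $e\sqrt n\,e^{-4\kappa}$.

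Let $m_h=\sum_{k=1}^{n+2}\pi_k(h)$. Each $y>0$ lies in $(h,(n+3)h]$ for $O(\log n)$ bandwidths, so $\sum_hm_h=O(n\log n)$. Thus only $O(n\log n)$ bandwidths have $m_h\ge1$, and a union bound handles them because $\kappa\ge n^{1/6}$. If $m_h<1$, we use $\zeta_k^2\le N_k+\pi_k$. The bound can then fail only if $\sum_{k=1}^{n+2}N_k\ge9\kappa$. This has probability at most $(em_h/(9\kappa))^{9\kappa}\le m_he^{-9\kappa}$, and the sum of these probabilities over $h$ tends to zero.
\end{proof}

\subsection{The weighted statistic}

\begin{lem}\label{lem:T}
There are absolute constants $c,C_1>0$ with the following property. Let $\kappa\in\{\kappa_1,\kappa_2\}$ and $1\le M=o(\sqrt\kappa)$. With high probability, both statements below hold.
\begin{enumerate}
\item[(i)] For every bandwidth, $\|w(h,\kappa)\|^2\le2\Psi(h)+80\kappa$.
\item[(ii)] Let $h\in[h_0,Mh_0]$ be any bandwidth with $\Psi(h)\ge C_1\kappa$. If $\kappa=\kappa_2$, or if $\sum_{k\le\kappa}D_k^2\ge\Psi(h)/2$, then
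\[
\|w(h,\kappa)\|^2\ge\Psi(h)/48,\qquad
\E\big(T(h,\kappa)\mid\bY\big)\ge c\,\eps\,\frac\mu h\sqrt{\Psi(h)} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We work on the event of Lemma~\ref{lem:noise}. Since $w_k\le|D_k|+\zeta_k+\zeta_{k+1}$, we have $\|w\|\le\sqrt{\Psi(h)}+2\sqrt{10\kappa}$, which gives (i). We prove (ii) in three steps.

{\em Step 1: large differences carry a fixed share of $\Psi(h)$.} Call $k$ \emph{large} if $D_k\ge16L_{k+2}$ and $\pi_k\ge\kappa$. A large $k$ is at most $n$. Let $\Psi^+$ be the sum of $D_k^2$ over large $k$. By telescoping, the indices with $\pi_k<\kappa$ contribute at most $\kappa$ to $\Psi(h)$. The indices $k\le\kappa$ with $D_k<16L_{k+2}$ contribute at most $C\kappa$. For $2^i\kappa<k\le2^{i+1}\kappa$ we have $L_{k+2}\le C\sqrt{i+1}$, and the $D_k$ in this range add up to at most $\sqrt{n/(2^i\kappa)}$. So the indices $k>\kappa$ with $D_k<16L_{k+2}$ contribute at most
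\[
\sum_{k>\kappa}16L_{k+2}D_k\le C\sum_{i\ge0}\sqrt{\frac{(i+1)n}{2^i\kappa}}\le C\sqrt{n/\kappa}.
\]
For $\kappa=\kappa_2$ this is at most $C\kappa$. (The same balance governs histograms of decreasing densities; see \citealp{Bir87}.) Thus $\Psi^+\ge\Psi(h)-C\kappa$ when $\kappa=\kappa_2$, and $\Psi^+\ge\sum_{k\le\kappa}D_k^2-C\kappa$ in general. For $C_1$ large, either condition in (ii) gives $\Psi^+\ge\Psi(h)/3$.

{\em Step 2: a decrease of $p$ forces an excess of positive signs.} For $y>\mu$, let
\[
\psi(y)=p(y)-2f(y+\mu)=2(1-\eps)\big(f(y)-f(y+\mu)\big)+\eps\big(f(y-\mu)-f(y+\mu)\big).
\]
The monotonicity of $f$ gives
\[
0\le\psi\le p,\qquad a\ge\eps\psi/2,\qquad \psi(y)+\psi(y+\mu)\ge p(y)-p(y+\mu).
\]
Integrate the last inequality over $I_k\cup I_{k+1}$. Since $\mu\le h$ and $p$ is nonincreasing on $(\mu,\infty)$,
\[
2n\int_{W_k}\psi\ge n\int_{kh}^{kh+\mu}p-n\int_{(k+2)h}^{(k+2)h+\mu}p\ge\frac\mu h(\pi_k-\pi_{k+1})\ge\frac\mu hD_k\sqrt{\pi_k}.
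\]
Let $R_k=\sum_{i:Y_i\in W_k}\psi(Y_i)/p(Y_i)$. This is a sum of independent variables with values in $[0,1]$, and its mean is at least $m_k=\mu D_k\sqrt{\pi_k}/(2h)$. For large $k$ we have $m_k\ge\mu\sqrt\kappa/h$, so Chebyshev's inequality gives $\P(R_k<m_k/2)\le4h/(\mu\sqrt\kappa)$. By Markov's inequality, except with probability $8h/(\mu\sqrt\kappa)$, the large $k$ with $R_k\ge m_k/2$ carry at least half of $\Psi^+$. These exceptional probabilities add up to at most $32M/\sqrt\kappa\to0$ over the bandwidths in $[h_0,Mh_0]$. We assume from now on that no exception occurs.

{\em Step 3: conclusion.} Call $k$ \emph{good} if it is large, $R_k\ge m_k/2$, and $|e_j|\le D_k/8$ for $j=k,k+1,k+2$. If a large $k$ violates the last condition, then $D_k\le16\zeta_j$ for one of these $j$. Such indices contribute at most $3\cdot256\cdot10\kappa$ to $\Psi^+$. For $C_1$ large we obtain
\[
\sum_{k\text{ good}}D_k^2\ge\Psi(h)/6-7680\kappa\ge\Psi(h)/12 .
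\]
For good $k$ we have $w_k\ge D_k/2$, whence $\|w\|^2\ge\Psi(h)/48$. We also have $N_k+N_{k+1}+N_{k+2}\le3(9/8)^2\pi_k\le4\pi_k$, so that
\[
\E(Z_k\mid\bY)\ge\frac{\eps R_k/2}{2\sqrt{\pi_k}}\ge\frac{\eps\mu}{16h}D_k .
\]
For all other $k$, $w_k\E(Z_k\mid\bY)\ge0$. Hence $\sum_kw_k\E(Z_k\mid\bY)\ge\eps\mu\Psi(h)/(384h)$. By (i), $\|w\|^2\le3\Psi(h)$ when $C_1\ge80$, and this completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:hist}}

By Lemma~\ref{lem:J}, $J\gg\log n+\eps n^{1/6}$. Note that $t_1=O(\log n)$. Also, $h\in\cB$ whenever $w(h,\kappa)\ne0$ or $\xi^h$ is not empty. Let $\Psi_0=\Psi(h_0)$. Unless another bandwidth is indicated, $I_k,N_k,\pi_k,e_k,D_k$ refer to $h_0$. After passing to a subsequence, either $\eps^2\Psi_0\gtrsim J$ or $\eps^2\Psi_0=o(J)$.

\medskip\noindent
{\em Case 1: $\eps^2\Psi_0\gtrsim J$.} In this case
\begin{equation}\label{case1}
\eps^2\Psi_0\gg\log n,\qquad \eps\Psi_0\gg n^{1/6}.
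\end{equation}
Given $\bY$, each statistic $T$ has variance at most one. It is therefore enough to find one whose conditional mean is, with high probability, of larger order than its critical value.

Suppose first that $\Psi_0\gg\kappa_2$. Lemma~\ref{lem:T} with $M=1$ gives $\E(T(h_0,\kappa_2)\mid\bY)\gtrsim\eps\sqrt{\Psi_0}\gg\sqrt{\log n}$, so (R3) occurs with high probability. Suppose next that $\sum_{k\le\kappa_1}D_k^2\ge\Psi_0/2$. Since $\Psi_0\gg\kappa_1$ by \eqref{case1}, the same argument applies to $T(h_0,\kappa_1)$.

We may now assume that $\Psi_0=O(\kappa_2)$ and $\sum_{k>\kappa_1}D_k^2\ge\Psi_0/2$. By Lemma~\ref{lem:Psi}, there is a constant $C_2$ such that $\Psi(h)\le8J/\eps^2\le C_2\kappa_2$ for all $h<h_0$. Fix an integer $v>2(C_1\vee C_2)+80$. Let $M\ge1$ be the smallest power of two with $M\Psi_0\ge384v\kappa_2$. By \eqref{case1},
\[
M\lesssim\kappa_2/\Psi_0=o(n^{1/6}).
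\]
So Lemma~\ref{lem:T} applies with $\kappa=\kappa_2$ and this $M$, and we work on its event. For large $n$ we have $2M\le\kappa_1$, and Lemma~\ref{lem:Psi} gives $\Psi(Mh_0)\ge M\Psi_0/8\ge48v\kappa_2$.

By Lemma~\ref{lem:T}(ii), $\|w(Mh_0,\kappa_2)\|^2\ge v\kappa_2$. By Lemma~\ref{lem:T}(i), $\|w(h,\kappa_2)\|^2<v\kappa_2$ for all $h<h_0$. Hence $\hat h_v$ exists and lies in $[h_0,Mh_0]$. Part (i) also gives $\Psi(\hat h_v)\ge(v-80)\kappa_2/2\ge C_1\kappa_2$. Part (ii) and \eqref{case1} then give
\[
\E\big(T(\hat h_v,\kappa_2)\mid\bY\big)\gtrsim\frac{\eps\sqrt{\kappa_2}}M\gtrsim\frac{\eps\Psi_0}{\sqrt{\kappa_2}}\to\infty .
\]
The critical value for this $v$ does not depend on $n$, so (R4) occurs with high probability.

\medskip\noindent
{\em Case 2: $\eps^2\Psi_0=o(J)$.} Cover $(\mu/2,\infty)$ by the three sets
\[
E_1=(\mu/2,8\mu],\qquad E_2=\{y>4h_0:g\le16f\},\qquad E_3=\{y>4h_0:g>16f\}.
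\]
For $y>\mu$ we have $2f(y+\mu)\le p(y)\le2f(y-\mu)$. Consequently, for $k\ge4$ and $y\in I_k$,
\begin{equation}\label{sandwich}
\pi_{k+2}\le2nh_0f(y)\le2nh_0g(y)\le\pi_{k-3}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{five}
\sum_{k\ge4}\big(\sqrt{\pi_{k-3}}-\sqrt{\pi_{k+2}}\big)^2\le25\Psi_0 .
\end{equation}
On $E_2$ we have $b^2/(2f+b)\le\frac{25}2\eps^2(\sqrt g-\sqrt f)^2$. With \eqref{sandwich} and \eqref{five}, this gives $J(E_2)\lesssim\eps^2\Psi_0=o(J)$. We may therefore assume that $J(E_1)\ge J/3$ or that $J(E_3)\ge J/3$.

{\em Case 2a: $J(E_1)\ge J/3$.} One of the intervals $A_0=(\mu/2,\mu]$ and $A_j=(j\mu,(j+1)\mu]$, $1\le j\le7$, has $J(A_j)\ge J/24$. On that interval, let $b'=b$ if $j=0$, and $b'(y)=\eps(g(y)-f((j+1)\mu))$ otherwise. In both cases $b'$ is monotone and $b\le b'\le a$. Let $u=\frac13(1\wedge b'/(f+\ell))$ on $A_j$ and $u=0$ elsewhere. Then $u\le\theta$ by \eqref{theta}. Since $u\ge u_0$ on $A_j$, Lemma~\ref{lem:u0} gives $n\int u^2p\gtrsim J$.

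Take $\sigma=1/n$. Clipping $b'$ to the range $[\ell/n,2/\mu]$ does not change $u\vee\sigma$. After clipping, $\log b'$ and $\log(f+\ell)$ are monotone on $A_j$, with ranges of length $O(\log n)$. Hence $V_\sigma(u)=O(\log n)$. By \eqref{crit}, (R1) occurs with high probability.

{\em Case 2b: $J(E_3)\ge J/3$.} Let $\lambda=2\sqrt{\log n}$. Let $k^*$ be the largest $k\ge4$ with $\sqrt{\pi_{k-3}}\ge18\lambda$, or $k^*=3$ if there is none. As $\pi_k\le n/k$, we have $k^*\le n$ for large $n$. Put $y^*=(k^*+1)h_0$. The identity \eqref{telescope}, applied at $y^*$, gives
\[
J\big((y^*,\infty)\big)\le nh_0f(k^*h_0)\le\pi_{k^*-2}/2=O(\log n).
\]
So $E=E_3\cap(0,y^*]$ satisfies $J(E)\gtrsim J$. By Lemma~\ref{lem:u0} and Chebyshev's inequality, with high probability
\begin{equation}\label{mass}
\sum_{i:Y_i\in E}u_0(Y_i)^2\gtrsim J .
\end{equation}
By \eqref{root}, with high probability we also have $|e_k|\le\lambda$ for all $k\le n+2$. We work on both events.

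If $I_k$ meets $E$, then $4\le k\le k^*$, and $\pi_{k+2}\le\pi_{k-3}/16$ by \eqref{sandwich}. Therefore
\[
\sqrt{N_{k-3}}-\sqrt{N_{k+2}}-\tfrac12\sqrt{N_k}\ge\tfrac14\sqrt{\pi_{k-3}}-\tfrac52\lambda\ge2\lambda,
\]
and $I_k$ is selected by \eqref{select}. In the other direction, every selected cell has $\frac12\sqrt{N_k}\le\sqrt{\pi_{k-3}}-\sqrt{\pi_{k+2}}$. By \eqref{five}, the length $N$ of $\xi^{h_0}$ is at most $100\Psi_0$.

Given $\bY$, apply Lemma~\ref{lem:tree} to $\xi^{h_0}$, with the values $u_0(Y_i)$ and with $\sigma=\eps$. As a function of $z$, $\log(u_0\vee\eps)$ is constant on $[0,\log4]$ and Lipschitz with constant $4/3$ afterwards. So $V=O(\log n)$ by Lemma~\ref{lem:u0}. Moreover $N\sigma^2\le100\eps^2\Psi_0=o(J)$, and $\|u\|^2\gtrsim J$ by \eqref{mass}. Hence $\Gamma(\xi^{h_0})\gtrsim J\gg t_1$ with high probability, and (R2) occurs. \qed

\subsection{Proof of Proposition~\ref{prp:old}}

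We use the theorems of \citet{DE56} and \citet{Jae79}: if $S$ is either statistic in \eqref{old}, there are constants $b_n\sim2\log\log n$ such that, under the null, $\sqrt{2\log\log n}\,S-b_n$ converges to a Gumbel law. This law is continuous. It thus suffices to show that, under the alternative, $S$ is within $O_P(\sqrt n\eps\mu)=O_P(n^{s-\beta})$ of a variable that has the null distribution of $S$.

For the CUSUM sign test, generate the signs given $\bY$ as follows. Start from a Rademacher sequence, with statistic ${\rm CS}^0$. Overwrite its $i$th term by $+1$ when $B_i=1$, where the $B_i$ are independent Bernoulli variables with means $\theta(Y_{(i)})$ and $Y_{(1)}>\dots>Y_{(n)}$. Let $N$ be the number of $Y_i$ above $1$, so that $N\ge cn$ with high probability. Then
\[
0\le{\rm CS}-{\rm CS}^0\le2\sum_{i\le N}\frac{B_i}{\sqrt i}+\frac2{\sqrt N}\sum_{i\le n}B_i .
\]
Since $\gamma\le1$, $\log f$ is Lipschitz on $[1/2,\infty)$, and so $\theta\le C\eps\mu$ on $(1,\infty)$ for large $n$. Also $\E\sum_iB_i=n\int a\le Cn\eps\mu$. Both terms are therefore $O_P(\sqrt n\eps\mu)$.

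For the higher criticism, note that $f(x+t)\asymp f(x)$ uniformly over $x$ and $|t|\le1$, again because $\gamma\le1$. Hence $f\le CF(1-F)$, and the distribution function $Q$ of $q$ satisfies $0\le F-Q\le C\eps\mu F(1-F)$. Let ${\rm HC}^0$ be the statistic computed with $Q$ in place of $F$. It has the null distribution of ${\rm HC}$, and
\[
{\rm HC}=\big(1+O(\eps\mu)\big){\rm HC}^0+O(\sqrt n\eps\mu).
\]
Since ${\rm HC}^0=O_P(\sqrt{\log\log n})$, the difference is $O_P(\sqrt n\eps\mu)$. \qed

\end{document}
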